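\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\DD}[2]{D\!\left(#1\,\middle\|\,#2\right)}

\title{Learning is harder than planning\\ in linearly relaxed Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning in large Markov decision processes under the two conditions that make the linearly relaxed saddle-point problem reliable for planning: realizability of the optimal solution and coherence of the feature maps. When transitions can be sampled at arbitrary states, these conditions give a polynomial sample complexity. We determine what they give when the learner has to reach states by itself. For horizon $H$ and $2\le M\le H$ occupancy features per step, the answer is $\exp\bigl(\Theta(\sqrt{H\log H\log M})\bigr)$. The upper bound uses ordinary episodes and does not depend on the numbers of states and actions. The lower bound allows the learner to return to any state it has seen. The exponent remains $\sqrt H$, up to logarithmic factors, when the optimal value function is linear as well. It becomes linear in $H$ when coherence only holds up to an inverse-polynomial error.
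\end{abstract}

\section{Introduction}
Linear programming gives a convex formulation of optimal control in Markov decision processes (MDPs), whose variables are value functions and occupancy measures \citep{Man60,Put94}. In large problems, both variables can be restricted to the span of a few features \citep{FR03,LBS18,CLW18}. \citet{BN20} showed that the resulting saddle-point problem can have poor solutions even if the features represent the optimum exactly. They also found a remedy, which they called \emph{coherence}: the flow imbalance of every occupancy feature should lie in the span of the value features. Under realizability and coherence, planning reduces to a convex problem whose size is the number of features.

Forming this small problem requires the transition function, or a simulator that can be started from each occupancy feature. A reinforcement learner has neither, so it is natural to ask whether the same two conditions suffice for learning. There is reason to expect so. \citeauthor{BN20} relate coherence to the inherent Bellman error, and zero inherent Bellman error with linear features does allow learning from polynomially many episodes \citep{ZLKB20}.

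In this paper we answer the question for episodic problems with horizon $H$. Suppose that the optimal occupancy measure is a mixture of $M$ known distributions at each step.
\begin{itemize}
\item Under coherence, the sample complexity is $\exp\bigl(\Theta(\sqrt{H\log H\log M})\bigr)$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Thus no polynomial algorithm exists, even with two actions and two features of each kind, but a subexponential one does.
\item Realizability of the optimal value function changes the exponent by at most logarithmic factors (Theorem~\ref{thm:value}). The instances showing this can be cast as average-reward MDPs satisfying the mixing, realizability and coherence assumptions of \citet{BN20} together.
\item If coherence holds only up to an error of $H^{-c}$, for any fixed $c$, the sample complexity is $M^{\Omega(H)}$ (Theorem~\ref{thm:approx}). \citeauthor{BN20} asked whether their assumptions can be allowed to hold approximately. For learning, an inverse-polynomial error already removes the benefit of coherence.
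\end{itemize}
All lower bounds hold with a local simulator. They therefore separate local from global simulators superpolynomially, in contrast with the setting where every policy has linear action values \citep{YHALS22}.

Earlier guarantees for the relaxed linear program use a known model \citep{ABCM19}, a global simulator \citep{CLW18,CTBG20,NO23}, or data that already cover a good policy \citep{ZHHJL22}. Occupancy models have been used for exploration by \citet{DKL21}, \citet{HCJ23} and \citet{AFJSX24}, whose polynomial bounds require a model of the occupancies of \emph{all} policies under consideration. Coherence only constrains one step of the dynamics from $M$ distributions per layer. To our knowledge, the best bound previously available in our setting is the generic one from importance sampling, which is exponential in $H$ \citep{KMN99}.

Our proofs build on several known ideas. Combination locks with hidden labels are a standard source of lower bounds \citep{SDMMS21,KLS25}. Our contribution is a cascade of locks that is exactly coherent. The hypercube game in Theorem~\ref{thm:value} is a variant of the construction of \citet{WSG22}, who proved hardness under value realizability alone. On the algorithmic side, the stability of relative entropy under the flow recursion was used for off-policy evaluation by \citet{LK26}. Our division of the horizon into blocks is in the spirit of \citet{Li26}, who studies policy search with resets.

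Section~\ref{sec:prelim} describes the models of interaction. Section~\ref{sec:relax} introduces the relaxed problem and gives the lower bounds. The algorithm is in Section~\ref{sec:alg} and its analysis in Section~\ref{sec:analysis}. Section~\ref{sec:disc} discusses the results and their limits.

\paragraph{Notation.} Measures on finite sets are treated as nonnegative vectors, and $\ip{\cdot}{\cdot}$ is the usual inner product. We write $[M]=\{1,\dots,M\}$, and $\Delta$ for the set of distributions on $[M]$. Throughout, $M,H\ge2$.

\section{Preliminaries}\label{sec:prelim}
We consider an MDP with a finite action set $\A$ and a finite state space $\X$ divided into layers $\X_1=\{x_1\},\X_2,\dots,\X_H$. Taking action $a$ in $x\in\X_h$ produces a reward in $[0,1]$ with mean $r(x,a)$ and, if $h<H$, a state in $\X_{h+1}$ drawn from $P(\cdot|x,a)$. Both $P$ and $r$ are unknown. The expected total reward of a policy $\pi$ is $\rho_\pi$, its maximum is $\rho^*$, and $v^*$ is the optimal value function.

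For a measure $\mu$ on $\X_h\times\A$, let $(P\tr\mu)(x')=\sum_{x,a}\mu(x,a)P(x'|x,a)$. Distributions $\mu_1,\dots,\mu_H$ are the state-action distributions of some policy exactly when the state marginal of $\mu_{h+1}$ equals $P\tr\mu_h$ for every $h<H$. Maximizing $\sum_h\ip{\mu_h}{r}$ under these \emph{flow constraints} is the linear program of the MDP.

We distinguish three ways of accessing the MDP, from strongest to weakest. A \emph{global simulator} returns a reward and a next state for any pair $(x,a)$. A \emph{local simulator} does so only if $x$ is $x_1$ or was returned earlier. With \emph{online access}, the learner plays episodes from $x_1$. In all cases the learner finally outputs a policy $\widehat\pi$.

We will need Auerbach's lemma \citep[Proposition~1.c.3]{LT77}, combined with the Hahn--Banach theorem.
\begin{prop}\label{prop:auerbach}
Every subspace $L$ of $\mathbb{R}^{\X_h}$ has a basis $(e_j)$ with $\norm{e_j}_1=1$, and there are vectors $(\phi_j)$ with $\norm{\phi_j}_\infty=1$, such that $f=\sum_j\ip{\phi_j}{f}e_j$ for all $f\in L$.
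\end{prop}
In particular, if $\dim L\le N$ and $\nu$ is the average of the distributions $|e_j|$, then
\begin{equation}\label{eq:envelope}
|f|\le N\norm{f}_1\,\nu\qquad\text{for all }f\in L.
\end{equation}

\section{The linearly relaxed learning problem}\label{sec:relax}
For each layer $h$, the learner is given distributions $W_{h,1},\dots,W_{h,M}$ on $\X_h\times\A$, with state marginals $d_{h,i}$. It is also given a matrix $F_h$ of size $|\X_h|\times N$ with entries in $[-1,1]$, whose column space we call $L_h$. A sequence $y=(y_1,\dots,y_H)\in\Delta^H$ defines
\[
\mu_h^y=\sum_i y_h(i)W_{h,i},\qquad d_h^y=\sum_i y_h(i)d_{h,i},\qquad \pi_y(a|x)=\frac{\mu_h^y(x,a)}{d_h^y(x)},
\]
where $\pi_y$ is uniform if the denominator vanishes. We work with the following conditions.

\begin{assumption}[Occupancy realizability]\label{ass:mu}
For some $y^*\in\Delta^H$, the distributions $\mu_h^{y^*}$ are the state-action distributions of an optimal policy.
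\end{assumption}
\begin{assumption}[Coherence]\label{ass:coh}
For all $h$ and $i$, we have $d_{h,i}\in L_h$ and, if $h<H$, also $P\tr W_{h,i}\in L_{h+1}$.
\end{assumption}
\begin{assumption}[Value realizability]\label{ass:v}
On each layer, $v^*=F_hu^*_h$ for some $u_h^*$ with $\norm{u^*_h}_\infty\le1$.
\end{assumption}
These are the conditions of \citet{BN20} written layer by layer, and Appendix~\ref{app:average} gives the translation. Their use rests on the following standard fact.

\begin{lemma}\label{lem:flow}
Every $y\in\Delta^H$ satisfies
$\bigl|\rho_{\pi_y}-\sum_h\ip{\mu_h^y}{r}\bigr|\le H\sum_{h<H}\norm{P\tr\mu_h^y-d_{h+1}^y}_1$.
\end{lemma}
\begin{proof}
Let $d_h$ be the true state distribution of $\pi_y$, so that $d_1=d_1^y$. One step of $\pi_y$ maps $d_h$ to $d_{h+1}$ and $d_h^y$ to $P\tr\mu_h^y$, and does not increase $\ell_1$ distances. Hence $\norm{d_h-d_h^y}_1$ is at most the sum of the earlier residuals. Summing over $h$ gives the claim.
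\end{proof}

With a global simulator, the problem is now easy. Sample from each $W_{h,i}$, and estimate its mean reward and the coordinates $\ip{\phi_j}{P\tr W_{h,i}}$ to accuracy $\alpha$. Then maximize the estimated reward over those $y$ whose estimated residuals have all coordinates in $[-\alpha,\alpha]$. The point $y^*$ is feasible, and every feasible point has true residuals of norm at most $2N\alpha$. By Lemma~\ref{lem:flow}, $\widetilde\OO(MN^2H^5/\varepsilon^2)$ samples give an $\varepsilon$-optimal policy.

The next three theorems show that this fails without global access. In each of them, all MDPs in the family share the same states, actions and features. We say that a family \emph{requires $T$ queries for accuracy $\varepsilon$} if every learner making at most $T$ queries to a local simulator has $\E[\rho^*-\rho_{\widehat\pi}]\ge\varepsilon$ on some member. We write $c_0$ for a positive universal constant.

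\begin{theorem}\label{thm:lower}
For all large $H$ and all $2\le M\le H$, there is a family with $M$ actions and $N=2$ that satisfies Assumptions~\ref{ass:mu} and~\ref{ass:coh} and requires $\exp\bigl(c_0\sqrt{H\log H\log M}\bigr)$ queries for accuracy $1/2$.
\end{theorem}

\begin{theorem}\label{thm:value}
For all large $H$, there is a family with $|\A|,M,N\le H$ that satisfies Assumptions~\ref{ass:mu}, \ref{ass:coh} and~\ref{ass:v} and requires $\exp\bigl(c_0\sqrt{H/\log H}\bigr)$ queries for accuracy $1/20$.
\end{theorem}

\begin{theorem}\label{thm:approx}
Fix a positive integer $c$. For all large $H$ and all $M$, there is a family with $M$ actions and $N=2$ that requires $M^{H/(60c)}$ queries for accuracy $1/2$ and has the following properties: Assumption~\ref{ass:mu} holds, $d_{h,i}\in L_h$, and each $P\tr W_{h,i}$ is within $\ell_1$ distance $H^{-c}$ of $L_{h+1}$.
\end{theorem}

We prove the first theorem here and the other two in Appendices~\ref{app:value} and~\ref{app:approx}. The construction uses a lock that is made coherent by one special state, at which wrong actions have a visible effect. That state is reached by opening the previous lock.

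\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A single lock.} A lock has a length $k=4J$ with $J\ge2$, a rational parameter $\beta\in(0,1/2]$, and a secret code in $[M]^k$. It occupies $k+1$ consecutive layers. Each of these contains a \emph{gold} state and a \emph{pool} of $K$ further states. Pool states carry secret labels in $[J]$, in the exact proportions
\[
\chi(\ell)=\beta(1-\beta)^{\ell-1}\quad(\ell<J),\qquad\chi(J)=(1-\beta)^{J-1}.
\]
In the $j$th layer of the lock, $j\le k$, the correct action is the $j$th letter of the code. The correct action sends gold to gold and label $\ell$ to label $\ell$. Any other action sends gold to label $1$ and label $\ell$ to label $\min\{\ell+1,J\}$. A transition to a label always ends in a uniformly random state of the next pool with that label. From the last layer, regardless of the action, label $J$ \emph{fails} and all other states \emph{pass}.

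Call a distribution on a layer \emph{balanced} if it puts mass $\beta$ on gold and spreads the rest uniformly over the pool. The correct action maps the balanced distribution to the next balanced distribution. After a wrong action, label $1$ has mass $\beta$, each label $1<\ell<J$ has mass $(1-\beta)\chi(\ell-1)=\chi(\ell)$, and label $J$ has the remainder. So a wrong action maps the balanced distribution to the uniform distribution on the next pool. Neither image depends on the labels. At the end, the balanced distribution fails with probability $\varphi=(1-\beta)^J$.

\emph{The cascade.} Place $S$ locks one after another, starting in layer $2$. Passing lock $s<S$ leads to the first gold state of lock $s+1$. Passing lock $S$ leads to a state with reward $1$, and all other rewards are zero. Failing leads to a \emph{line} that runs to the last layer, where a line is a deterministic path on which actions have no effect. Define $m_1,\dots,m_S$ by
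\[
\beta m_{s+1}=(1-\varphi)m_s,\qquad \beta m_1+(1-\beta)\sum_sm_s=1.
\]
From $x_1$, every action leads to the first gold state of lock $1$ with probability $\beta m_1$. With probability $(1-\beta)m_s$, it leads to a uniformly random state of the first pool of lock $s$, through a line of the appropriate length. Unused layers at the end contain one state each.

Playing the codes is optimal, since label $J$ fails under every policy and every other state of a lock then collects the reward. Under this policy, lock $s$ carries $m_s$ times the balanced distribution. Hence $\rho^*=1-\varphi\sum_sm_s\ge1-2\varphi$, and the optimal state distributions $d_h^*$ do not depend on the secrets.

Let $W_{h,i}$ be the distribution that draws a state from $d_h^*$ and plays action $i$. Then Assumption~\ref{ass:mu} holds. Moreover, $P\tr W_{h,i}$ is either $d_{h+1}^*$ or the distribution obtained from $d_{h+1}^*$ by spreading the gold mass over the pool. Taking these two vectors as the columns of $F_{h+1}$ gives Assumption~\ref{ass:coh}.

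\emph{The learner.} Draw all codes and labelings independently and uniformly. The \emph{blind simulator} draws transitions from $x_1$ conditioned on avoiding gold. It answers every transition into a pool with a uniformly random state of that pool not returned before, and it lets every lock fail. Its answers do not depend on the secrets. Lemma~\ref{lem:blind} in Appendix~\ref{app:blind} shows that, for large $K$, the true and blind simulators can be coupled to agree on $T'$ queries except with probability
\begin{equation}\label{eq:couple}
T'\bigl(\beta m_1+M^{-k/12}\bigr)+1/100.
\end{equation}
Apply this to the learner followed by one episode of $\widehat\pi$, so that $T'=T+H$. The blind simulator never gives a reward, so $\E[\rho_{\widehat\pi}]$ is at most~\eqref{eq:couple}.

Finally, take $k=4\bigl\lceil\sqrt{H\log H/\log M}\bigr\rceil$, $\beta=1/\lceil\sqrt k\rceil$ and $S=\lfloor(H-2)/(k+1)\rfloor$. Then $k\ge\sqrt H$ and $\varphi\le e^{-\beta k/4}\to0$. Since $m_S\le1$, we also have
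\[
m_1\le(2\beta)^{S-1}=\exp\bigl(-\Omega(H\log H/k)\bigr).
\]
Both terms in the parentheses of~\eqref{eq:couple} are therefore $\exp\bigl(-\Omega(\sqrt{H\log H\log M})\bigr)$. For small enough $c_0$, the suboptimality averaged over the family is at least $1/2$.
\end{proof}

\section{Algorithm and main results}\label{sec:alg}
We now give an online algorithm that matches Theorem~\ref{thm:lower}. The obvious approach is to estimate $P\tr W_{h,i}$ one layer at a time. However, errors in reaching layer $h$ bias the estimates made there, and the resulting bound grows by a factor at every layer. Our algorithm instead treats $k$ layers at once. It tests all continuations through a block by importance sampling, at a cost of $M^{\OO(k)}$ episodes. The test is chosen so that errors add up inside a block, and are multiplied only between blocks.

Fix $k\in[H]$ and $\eta\in(0,1)$. Let $\nu_h$ satisfy~\eqref{eq:envelope} for $L_h$, and let $\mathcal{G}_h$ be the set of probability distributions in $L_h$. For $g\in\mathcal G_h$, define
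\[
m_h^y=d_h^y+\eta\nu_h,\qquad
\sigma_h^y(a|x)=\frac{\mu_h^y(x,a)}{m_h^y(x)},\qquad
\psi_h^{y,g}(x)=\log\frac{g(x)+\eta\nu_h(x)}{m_h^y(x)}.
\]
Where $\nu_h(x)=0$, we set $\sigma_h^y$, $\psi_h^{y,g}$ and all density ratios to zero. Thus $\sigma_h^y$ is $\pi_y$ multiplied by $d_h^y/m_h^y\le1$. The exploration policy $\pi_0$ picks $i\in[M]$ uniformly at each step and draws an action from $W_{h,i}$ conditioned on the current state, or uniformly if $d_{h,i}(x)=0$. It satisfies $\sigma_h^y\le M\pi_0$.

A \emph{roll-in} to layer $h$ is a randomized procedure that plays an episode up to layer $h$ and assigns it a weight $Z\ge0$. Its \emph{measure} is $q(x)=\E[Z\,\mathbb{I}_{\{x_h=x\}}]$. Set
\[
S=\lceil(H-1)/k\rceil,\qquad h_s=\min\{1+sk,H\},\qquad\kappa_s=(8Mk^2)^s\eta.
\]
The algorithm maintains a set $\Y_s$ of sequences $(y_1,\dots,y_{h_s})$, each with a roll-in to layer $h_s$. Initially $\Y_0=\Delta$, with the empty roll-in of weight one. For $s=0,\dots,S-1$, it performs three steps.

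\begin{enumerate}
\item \emph{Compress.} For each $i\in[M]$, choose $y^i\in\Y_s$ such that $y^i_{h_s}(i)\ge\frac12\sup_{y\in\Y_s}y_{h_s}(i)$. Let $\overline m$ be the average of the measures $m_{h_s}^{y^i}$. The \emph{base roll-in} runs the roll-in of a uniformly random $y^i$. Call its weight $\overline Z$ and its measure $\overline q$.

\item \emph{Explore.} Play $n$ episodes that follow the base roll-in and then $\pi_0$. For each extension $y$ of a member of $\Y_s$ to length $h_{s+1}$, give each episode the weights
\[
Z_h^y=\overline Z\cdot\frac{m_{h_s}^y(x_{h_s})}{\overline m(x_{h_s})}\prod_{t=h_s}^{h-1}\frac{\sigma_t^y(a_t|x_t)}{\pi_0(a_t|x_t)}.
\]
Let $\widehat\Psi_h^y$ be the maximum over $g\in\mathcal G_h$ of the sample mean of $Z_h^y\psi_h^{y,g}(x_h)$. Let $\widehat r_h^{\,y}$ be the sample mean of $Z_{h+1}^y$ times the reward at step $h$. The reward estimates are recorded for $h_s\le h<h_{s+1}$, and in the last block also for $h=H$.

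\item \emph{Test.} Put $y$ in $\Y_{s+1}$ if
\[
\widehat\Psi_h^y\le2M\kappa_s+(k+1)\eta\qquad\text{for all }h_s<h\le h_{s+1}.
\]
Its new roll-in runs the base roll-in and multiplies the weight by $m_{h_s}^y/\overline m$. It then follows $\pi_y$, multiplying the weight by $d_t^y/m_t^y$ at each step $h_s\le t<h_{s+1}$.
\end{enumerate}
The output is $\pi_y$ for some $y\in\Y_S$ that maximizes $\sum_h\widehat r_h^{\,y}$ to within $\eta$. If a set $\Y_s$ becomes empty, the output is arbitrary.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:mu} and~\ref{ass:coh} hold, and let $\varepsilon,\delta\in(0,1)$. For suitable $k$, $\eta$ and $n$, the algorithm returns a policy with $\rho^*-\rho_{\widehat\pi}\le\varepsilon$ with probability at least $1-\delta$, using at most
\[
\exp\Bigl(\OO\bigl(\sqrt{H\log M\log(MH)}\bigr)\Bigr)\cdot\frac{N}{\varepsilon^4}\log^3\frac{2N}{\varepsilon\delta}
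\]
episodes.
\end{theorem}

The proof does not use the optimality of $y^*$. The algorithm therefore competes with any fixed policy whose state-action distributions are mixtures of the features. Together with Theorem~\ref{thm:lower}, we obtain the following characterization.

\begin{corollary}
Let $2\le M,N\le H$. Under Assumptions~\ref{ass:mu} and~\ref{ass:coh}, the minimax number of samples needed for expected suboptimality at most $1/4$ is $\exp\bigl(\Theta(\sqrt{H\log H\log M})\bigr)$ as $H\to\infty$. This holds both with online access and with a local simulator.
\end{corollary}

\section{Analysis}\label{sec:analysis}
We measure the error of a roll-in by the unnormalized relative entropy
\[
\DD{q}{m}=\sum_x\Bigl(q(x)\log\frac{q(x)}{m(x)}-q(x)+m(x)\Bigr).
\]
Each summand is nonnegative, jointly convex and positively homogeneous. Consequently, $D$ does not increase when the same substochastic kernel is applied to both arguments. For $w,m'\ge0$, the definition also gives
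\begin{equation}\label{eq:rules}
\DD{wq}{wm}\le\norm{w}_\infty\DD{q}{m},\qquad\DD{q}{m+m'}\le\DD{q}{m}+\norm{m'}_1.
\end{equation}
Finally, $\DD{q}{m}\ge\norm{\sqrt q-\sqrt m}_2^2$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:pinsker}
\norm{q-m}_1\le4\sqrt{\DD{q}{m}}\qquad\text{if }\norm{m}_1\le2\text{ and }\DD{q}{m}\le1.
\end{equation}

Consider block $s$, and let $q_h^y(x)=\E[Z_h^y\,\mathbb{I}_{\{x_h=x\}}]$, conditionally on the earlier blocks. Then
\[
q_{h_s}^y=\frac{m_{h_s}^y}{\overline m}\,\overline q,\qquad q_{h+1}^y=P\tr(q_h^y\sigma_h^y),
\]
and $q_{h_{s+1}}^y$ is the measure of the new roll-in of $y$. The quantity estimated by the test is
\[
\Psi_h^y=\max_{g\in\mathcal G_h}\ip{q_h^y}{\psi_h^{y,g}}.
\]
The learner cannot estimate the error $D_h^y=\DD{q_h^y}{m_h^y}$ from a number of samples independent of $|\X|$. The following lemma, which is the center of the analysis, shows that it can nevertheless bound each \emph{increase} of the error. It matters that $D_h^y$ appears with coefficient exactly one.

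\begin{lemma}\label{lem:key}
Suppose that Assumption~\ref{ass:coh} holds and $D_h^y<\infty$. Let $f=P\tr\mu_h^y$. Then
\[
\DD{q_{h+1}^y}{f+\eta\nu_{h+1}}\le D_h^y+\eta
\qquad\text{and}\qquad
\Psi_{h+1}^y\le D_{h+1}^y\le D_h^y+\eta+\Psi_{h+1}^y.
\]
\end{lemma}
\begin{proof}
The substochastic map $q\mapsto P\tr(q\sigma_h^y)$ sends $q_h^y$ to $q_{h+1}^y$ and $m_h^y$ to $f$. Hence $\DD{q_{h+1}^y}{f}\le D_h^y$, and~\eqref{eq:rules} gives the first claim. By coherence, $f\in\mathcal G_{h+1}$. In particular, $q_{h+1}^y$ vanishes wherever $\nu_{h+1}$ does. For any $g\in\mathcal G_{h+1}$, the measures $g+\eta\nu_{h+1}$ and $m_{h+1}^y$ have the same total mass, so
\[
D_{h+1}^y=\DD{q_{h+1}^y}{g+\eta\nu_{h+1}}+\ip{q_{h+1}^y}{\psi_{h+1}^{y,g}}.
\]
The lower bound on $D_{h+1}^y$ follows because $D\ge0$. The upper bound follows by taking $g=f$.
\end{proof}

At the start of a block, the choice of the sequences $y^i$ gives, for every $y\in\Y_s$,
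\[
d_{h_s}^y\le2\sum_iy^i_{h_s}(i)\,d_{h_s,i}\le2\sum_id_{h_s}^{y^i}.
\]
Therefore
\begin{equation}\label{eq:cover}
m_{h_s}^y\le2M\,\overline m.
\end{equation}
By induction, the roll-ins of $\Y_s$ have weight at most $(2M)^s$. This gives the following uniform estimate, proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
Let $B=(2M)^SM^{k+1}\log(e+N/\eta)$. There is a choice of
\[
n=\OO\Bigl(\frac{B^2}{\eta^2}\Bigl((kM+N)\log\frac{BkMN}{\eta}+\log\frac H\delta\Bigr)\Bigr)
\]
for which, with probability at least $1-\delta$, all estimates in all blocks satisfy $|\widehat\Psi_h^y-\Psi_h^y|\le\eta$ and $|\widehat r_h^{\,y}-\ip{q_h^y\sigma_h^y}{r}|\le\eta$.
\end{lemma}

We work on this event from now on.

\begin{lemma}\label{lem:induct}
For every block $s$, the set $\Y_{s+1}$ contains the corresponding prefix of $y^*$. Moreover, every $y\in\Y_{s+1}$ satisfies $D_h^y\le\kappa_{s+1}$ for $h_s\le h\le h_{s+1}$.
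\end{lemma}
\begin{proof}
Assume inductively that $\Y_s$ contains the prefix of $y^*$, and that the roll-in measure $q$ of each $y\in\Y_s$ has $\DD{q}{m_{h_s}^y}\le\kappa_s$. For $s=0$, this follows from~\eqref{eq:rules}. Convexity gives $\DD{\overline q}{\overline m}\le\kappa_s$. By~\eqref{eq:rules} and~\eqref{eq:cover}, every extension then starts with $D_{h_s}^y\le2M\kappa_s$.

The sequence $y^*$ satisfies the flow constraints, so for it $f+\eta\nu_{h+1}=m_{h+1}^{y^*}$. The first claim of Lemma~\ref{lem:key} shows that its error grows by at most $\eta$ per layer. Hence $\Psi_h^{y^*}\le D_h^{y^*}\le2M\kappa_s+k\eta$, and $y^*$ passes the test.

Any $y$ that passes has $\Psi_h^y\le2M\kappa_s+(k+2)\eta$ at every tested layer. Using Lemma~\ref{lem:key} at most $k$ times, together with $\eta\le\kappa_s$, we get
\[
D_h^y\le2M\kappa_s+k\bigl(2M\kappa_s+(k+3)\eta\bigr)\le8Mk^2\kappa_s.\qedhere
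\]
\end{proof}

It remains to pass from roll-ins to policies. Choose $\eta$ so that $\kappa=\kappa_S$ equals $(\varepsilon/(21H^2))^2$, and let $y\in\Y_S$. Since $m_h^y\sigma_h^y=\mu_h^y$, inequality~\eqref{eq:pinsker} gives
\[
\bigl|\widehat r_h^{\,y}-\ip{\mu_h^y}{r}\bigr|\le\eta+4\sqrt\kappa\le5\sqrt\kappa.
\]
By Lemmas~\ref{lem:key} and~\ref{lem:induct}, the measure $q_{h+1}^y$ has divergence at most $2\kappa$ from $P\tr\mu_h^y+\eta\nu_{h+1}$, and at most $\kappa$ from $d_{h+1}^y+\eta\nu_{h+1}$. Two applications of~\eqref{eq:pinsker} give
\[
\norm{P\tr\mu_h^y-d_{h+1}^y}_1\le10\sqrt\kappa.
\]
Comparing the output with $y^*\in\Y_S$ and using Lemma~\ref{lem:flow}, we conclude that
\[
\rho^*-\rho_{\widehat\pi}\le\eta+10H\sqrt\kappa+10H^2\sqrt\kappa\le\varepsilon.
\]

The algorithm plays $Sn$ episodes. Since $1/\eta=(8Mk^2)^S(21H^2/\varepsilon)^2$, this number is at most
\[
\exp\bigl(\OO(k\log M+S\log(MH))\bigr)\cdot\frac{N}{\varepsilon^4}\log^3\frac{2N}{\varepsilon\delta}.
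\]
Taking $k=\bigl\lceil\sqrt{H\log(MH)/\log M}\bigr\rceil$ completes the proof of Theorem~\ref{thm:upper}.

\section{Discussion}\label{sec:disc}
Coherence and Bellman completeness are closure conditions on the two sides of the same linear program. With a global simulator, either one makes the linear model tractable. Our results show that they differ for exploration. Completeness gives an identity at every state, so it can be used wherever the learner happens to be \citep{ZLKB20}. Coherence gives an identity only on average over a feature. A learner that misses even a small part of the feature cannot rely on it, and in our cascade this makes it miss a larger part of the next one. Models of the occupancies of all policies \citep{HCJ23} exclude this effect, since they also describe the distributions that the learner actually produces.

The upper and lower bounds reflect the same trade-off. Searching through $k$ layers costs $M^{\Theta(k)}$ samples, and the neglected mass grows by a polynomial factor once every $k$ layers. Balancing these two costs gives the square root.

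Three limitations remain. First, Theorem~\ref{thm:upper} bounds samples only. The algorithm searches over all continuations, and we do not claim a comparable running time. Second, the upper bound is for episodic problems, where the features describe the optimal policy from the initial state onward. It does not cover general average-reward MDPs in which only the stationary distribution is represented. Third, under value realizability, our bounds match only up to logarithmic factors in the exponent.

\appendix
\section{Omitted proofs}

\subsection{The blind simulator}\label{app:blind}
We state the coupling in a form that covers all three lower bounds. The blind simulator conditions the transition from $x_1$ on avoiding a fixed set of successors. This set has probability $\gamma$ and includes every successor that leads to gold without passing a lock.

\begin{lemma}\label{lem:blind}
Suppose that all locks have length at least $k$, and that every label class has at least $K'$ states. For any learner making $T\le K'$ local queries, the true and blind simulators can be coupled so that their answers at $x_1$ and in the locks agree, except with probability $T(\gamma+M^{-k/12})+T^2/K'$.
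\end{lemma}
\begin{proof}
Generate each transition into a pool by first drawing the label and then the state. Condition on the codes and on the names and labels of the states returned so far. The new state repeats an earlier one with probability at most $T/K'$. Otherwise, by symmetry of the random labeling, it is uniform among the unseen states of its pool. At a total cost of $T^2/K'$, we may thus assume that each such transition attaches its label to a fresh uniformly random name.

This modified simulator differs from the blind one in only two cases. The first is an excluded transition from $x_1$, which has total probability at most $T\gamma$. The second is a query at a state in the last pool of a lock whose label is below $J$.

To bound the second case, run the learner against the blind simulator and attach the labels afterwards. Each state in a last pool was produced by a unique sequence of actions through its lock, and this sequence is independent of the code. In a lock of length $k'\ge k$, a label below $J$ requires more than $3k'/4$ correct actions. For $M\le4$, Hoeffding's inequality bounds the probability of this by $e^{-k'/8}\le M^{-k'/12}$. For $M\ge4$, a union bound gives $2^{k'}M^{-3k'/4}\le M^{-k'/4}$. Summing over the queries finishes the proof.
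\end{proof}

\subsection{The proof of Theorem~\ref{thm:value}}\label{app:value}
In the cascade, $v^*$ depends on the secret labels because failing loses the reward. We remove this dependence by letting failure lead to a game that has the same optimal value as passing, but is hard to play. We then arrange that the game respects occupancy realizability and coherence exactly.

Let $p$ be a large multiple of $8$, and let $\theta\in\{-1,1\}^p$ be a further uniformly random secret. The $M=2p$ actions are the pairs $(i,e)\in[p]\times\{-1,1\}$. Call $(i,e)$ \emph{true} if $\theta_i=e$.

\paragraph{A tree with quadratic values.}
As in \citet{WSG22}, the game proceeds in rounds, each of which forces a long move on the hypercube. Its nodes are sequences of allowed actions. At the root, every action is allowed and begins round $1$ with $w=(1,\dots,1)$, $b=4/5$ and $c=1/5$.

During a round, a node records a set $I\subseteq[p]$, initially empty, and signs $w'_i$ for $i\in I$. The action $(i,e)$ is allowed if $i\notin I$ and either $e=-w_i$ or $|I|\ge7p/8$. It adds $i$ to $I$ and sets $w'_i=e$. Once $I=[p]$, the next round begins at once, with $I=\emptyset$ and $(w,b,c)$ replaced by
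\[
\Bigl(w',\ \ b-\tfrac54c,\ \ c\bigl(\tfrac1p\ip{w}{w'}+\tfrac54\bigr)\Bigr).
\]
Since $\ip{w}{w'}/p\in[-1,-3/4]$, the new value of $c$ lies in $[c/4,c/2]$. The nodes that would begin round $p+1$ are leaves. They have depth $R=p^2+1$, and we regard all actions as allowed there.

For a node $x$ other than the root, define
\[
X=\frac1p\Bigl(\sum_{i\in I}w_iw'_i+\sum_{i\notin I}w_i\theta_i\Bigr),\qquad
Y=1-\frac{|I|}p+\frac1p\sum_{i\in I}w'_i\theta_i,
\]
\[
v_\theta(x)=b+c\Bigl(\bigl(X+\tfrac54\bigr)Y-\tfrac54\Bigr).
\]
The root has the value of its children. At the start of a round, $v_\theta=b+c\ip{w}{\theta}/p$, so the replacement between rounds preserves $v_\theta$. The inequalities $7c/2\le b\le1-c$ are preserved as well. Together with $X,Y\in[-1,1]$, they give $v_\theta\in[0,1]$. The root has value at least $3/5$. Each leaf has $b\le\frac45-\frac14-\frac1{16}<\frac12$ and $c\le2^{-p}$.

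Call a node \emph{exceptional} if none of its allowed actions is true, or if $|\sum_{i\in I}w'_i\theta_i|>p/8$. Otherwise call it \emph{regular}. The root and the leaves are regular. Any fixed node is exceptional with probability at most $2^{-p/8}+2e^{-p/128}\le3e^{-p/128}$.

A true allowed action changes neither $X$ nor $Y$. Within a round, a false allowed action $(i,e)$ replaces them by $X'=X+2w_ie/p$ and $Y-2/p$. It therefore changes $v_\theta$ by
\[
-\frac{2c}p\Bigl(X'+\frac54-w_ieY\Bigr)\le-\frac{2c}p\Bigl(\frac14-w_ieY\Bigr).
\]
At a regular node, $Y\ge-1/8$. If $e=w_i$, then $|I|\ge7p/8$, so also $Y\le1/4$. In both cases the change is nonpositive.

The dynamics on the tree use an \emph{exit line}, and all rewards are Bernoulli. At a leaf or an exceptional node $x$, every action pays $v_\theta(x)$ in expectation and exits. At any other node, a disallowed action exits with no reward. An allowed action moves to the child $x'$ with no reward if $x'$ is regular, and otherwise pays $v_\theta(x')$ and exits. Backward induction shows that $v^*=v_\theta$ on the whole tree, and that every true allowed action is optimal.

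\paragraph{The locks.}
Start with a cascade with $S=p$, $k=4p$ and $\beta=1/2$, so that $\varphi=2^{-p}$. Lead all its failures, along a line, to a uniformly random state in the first pool of one further lock. This last lock has $\beta=1/2$ and length $4J'$, where
\[
J'=p+2+\lceil R\log_2(2p^2)\rceil.
\]
Its first gold state is fed by a line from $x_1$ with probability $\varphi\sum_sm_s\le2^{1-p}$, which makes it balanced under the codes. With probability $2^{-p}$, the state $x_1$ leads to a separate \emph{source line}. We rescale the masses $m_s$ so that the probabilities out of $x_1$ sum to one.

Failing the last lock leads to the root. Passing it, or passing lock $S$, leads to the first state of the exit line, which is in the same layer as the root. That state pays $v_\theta(\mathrm{root})$, and the rest of the exit line pays nothing. Thus, before the tree, all states other than $x_1$ and the source line have optimal value $v_\theta(\mathrm{root})$, and all actions are optimal.

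In these layers we choose $W$ and $F$ as in Theorem~\ref{thm:lower}, and add to $F$ the indicators of the source line and of its complement. When the codes are played, the root, the exit line and the source receive masses $\lambda_0\le2^{-J'}$, $\omega_0$ and $2^{-p}$. None of these depends on the secrets.

\paragraph{The features on the tree.}
Index these layers by their depth $\ell=0,\dots,R$, and set
\[
\lambda_\ell=p^\ell\lambda_0,\qquad B_\ell=(2p)^\ell\lambda_\ell,\qquad\omega_{\ell+1}=\omega_\ell+B_\ell.
\]
The feature $W_{\ell,a}$ always plays action $a$. It puts mass $\lambda_\ell$ on each node of depth $\ell$ at which $a$ is allowed, mass $\omega_\ell$ on the exit line, and the remainder on the source. There are at most $(2p)^\ell$ nodes of depth $\ell$, so their total mass is at most $B_\ell$. The remainder is positive because $\sum_\ell B_\ell\le2B_R<2^{-p}$.

Let $\mu_\ell^*$ be the average of $W_{\ell,a}$ over the $p$ true actions, and let $d_\ell^*$ be its state marginal. Then $d_0^*$ is the distribution delivered by the locks.

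Fix $\ell<R$ and any action $a$, and apply one transition to the part of $W_{\ell,a}$ outside the source. The image has no mass on exceptional nodes. It has mass at most $\omega_{\ell+1}$ on the exit line. On each regular node $x'$ it has mass at most $\lambda_\ell$, since $x'$ has only one parent. On the other hand, $d_{\ell+1}^*(x')\ge\lambda_{\ell+1}/p=\lambda_\ell$, since some allowed action at $x'$ is true. So $d_{\ell+1}^*$ minus the image is a nonnegative measure. Its total mass equals the source mass of $W_{\ell,a}$. We define the transition from the source under action $a$ to be this measure, normalized. By construction,
\[
P\tr W_{\ell,a}=d_{\ell+1}^*\qquad\text{for every action }a.
\]

The source pays nothing at depth $R$. At smaller depths, working backward, we give the source state $x$ the rewards
\[
r(x,a)=\max_{a'}\ip{P(\cdot|x,a')}{v^*}-\ip{P(\cdot|x,a)}{v^*}.
\]
These rewards and all optimal values lie in $[0,1]$, and every action at the source is optimal.

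The distributions $\mu^*$ now satisfy the flow constraints and use only optimal actions. This proves Assumption~\ref{ass:mu}. Including the $2p$ state marginals of the features as columns of $F$ gives Assumption~\ref{ass:coh}. For each node $x$, the function $\theta\mapsto v_\theta(x)$ is a polynomial of degree at most two with values in $[0,1]$, so its Fourier coefficients lie in $[-1,1]$. Including these coefficients as columns, along with the indicators of the exit and source states, gives Assumption~\ref{ass:v}. Altogether $N=\OO(p^2)$, and neither $W$ nor $F$ depends on the secrets.

\paragraph{The learner.}
Let the blind simulator avoid the source and both direct routes to gold. Since $m_{s+1}\ge3m_s/2$, these have total probability $\gamma=e^{-\Omega(p)}$. On the tree, let it treat every node as regular and pay a Bernoulli reward of mean $b$ at each leaf. Its answers remain independent of all secrets. A query in the tree can therefore be coupled with the true answer except with probability $6e^{-p/128}+2^{-p}$. By Lemma~\ref{lem:blind}, for large pools the two simulators agree on $T+H$ queries except with probability $(T+H)e^{-\Omega(p)}$.

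An episode of the blind simulator has expected reward at most $1/2$. Hence
\[
\E[\rho_{\widehat\pi}]\le\tfrac12+H(T+H)e^{-\Omega(p)},\qquad\text{while}\qquad\rho^*\ge\tfrac35(1-2^{-p}).
\]
The construction uses $\OO(p^2\log p)$ layers, so we can take $p=\Theta(\sqrt{H/\log H})$ and pad the remaining layers. The theorem follows.\qed

\subsection{The proof of Theorem~\ref{thm:approx}}\label{app:approx}
Use the cascade with $S=2c+2$ locks. Let $k$ be the largest multiple of $4$ with $S(k+1)+2\le H$, and let $\beta=1/\lceil\sqrt k\rceil$. This time, the first lock receives no gold mass, and its pool receives mass $m_1$. Accordingly, set
\[
\beta m_2=(1-\chi(J))m_1,\qquad\beta m_{s+1}=(1-\varphi)m_s\quad(s\ge2),\qquad m_1+(1-\beta)\sum_{s\ge2}m_s=1.
\]
Playing the codes is still optimal, with $\rho^*\ge1-4\varphi$, and its state distributions still do not depend on the secrets. Define $W$ and $F$ from them as before. Then Assumption~\ref{ass:mu} holds, and coherence is exact outside the first lock. Inside the first lock, for large $H$,
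\[
\norm{P\tr W_{h,i}-d_{h+1}^*}_1\le2m_1\le2(2\beta)^{2c+1}\le H^{-c}.
\]
Lemma~\ref{lem:blind} applies with $\gamma=0$ and gives $\E[\rho_{\widehat\pi}]\le(T+H)M^{-k/12}+1/100$. Since $k\ge H/(4c)-6$, the claim follows.\qed

\subsection{The proof of Lemma~\ref{lem:conc}}\label{app:conc}
Fix a block and condition on the earlier ones. Its $n$ episodes are then independent and identically distributed. By~\eqref{eq:envelope}, $|\psi_h^{y,g}|\le\log(1+N/\eta)$. Together with~\eqref{eq:cover} and $\sigma_h^y\le M\pi_0$, this shows that every averaged variable is at most $B$ in absolute value.

These variables depend on $y$ through at most $k+1$ points of $\Delta$, and on $g$ through a point in the $\ell_1$ unit ball of $L_h$. Each one is $\overline Z$ times a product of at most $k+3$ bounded factors. We claim that each factor is $(2MN/\eta)$-Lipschitz in these parameters with respect to the $\ell_1$ norm. For $m_{h_s}^y/\overline m$ and $\psi_h^{y,g}$, this follows from~\eqref{eq:envelope}, because all measures in the ratios are at least $\eta\nu_h$. For the action ratios, we use $W_{h,i}(x,a)\le MN\nu_h(x)\pi_0(a|x)$ to get
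\[
\frac{|\sigma_h^y-\sigma_h^{y'}|}{\pi_0}
\le\frac{|\mu_h^y-\mu_h^{y'}|}{m_h^y\,\pi_0}+\frac{\sigma_h^{y'}}{\pi_0}\cdot\frac{|m_h^y-m_h^{y'}|}{m_h^y}
\le\frac{2MN}\eta\norm{y_h-y'_h}_1.
\]

The averaged variables are thus $\Lambda$-Lipschitz with $\Lambda=\OO(BkMN/\eta)$. The set of admissible parameters is contained in a ball of radius $k+2$ in dimension at most $(k+1)M+N$. It therefore has an $\eta/(4\Lambda)$-net whose size has logarithm $\OO((kM+N)\log(BkMN/\eta))$. Apply Hoeffding's inequality with accuracy $\eta/2$ at each point of the net, and take a union bound over the net, the layers and the blocks. This makes all sample means $\eta$-accurate, and maximizing over $g$ preserves the accuracy.\qed

\subsection{The average-reward formulation}\label{app:average}
Here we check that the MDPs of Theorem~\ref{thm:value} fit the setting of \citet{BN20}. Add a state $x_0$ with zero reward that follows layer $H$. It moves to $x_1$ with probability $1/H$ and otherwise stays in place. Every policy then spends half of its time in $x_0$ and has average reward $\rho_\pi/(2H)$.

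From any state, the chain is at $x_0$ after $H$ steps with probability at least $(1-1/H)^H\ge1/4$. Hence, for any policy and any distributions $d,d'$,
\[
\norm{(d-d')P_\pi^t}_1\le\tfrac43e^{-t/(4H)}\norm{d-d'}_1.
\]
This is their mixing inequality, with mixing time $\OO(H)$.

Let the rows of $W$ be all the $W_{h,i}$, together with one state-action pair at $x_0$. Let the columns of $F$ be those of the $F_h$, extended by zero, together with the indicators of the layers and of $x_0$. The optimal stationary distribution is a mixture of the rows of $W$. The optimal bias function is zero at $x_0$ and equals $v^*(x)-(H-h+1)\rho^*/(2H)$ on layer $h$. It is therefore a combination of the columns of $F$ with coefficients in $[-1,1]$.

By Assumption~\ref{ass:coh}, the flow imbalance of each row of $W$ lies in the column space of $F$. This is the first part of their coherence assumption. For the second part, append to $F$ the vectors $\phi_j$ that Proposition~\ref{prop:auerbach} provides for this column space. Every imbalance $f$ of a mixture of rows then satisfies $\norm{F\tr f}_1\ge\norm{f}_1$. So for any $v$ with $\norm{v}_\infty\le1$, there is a $u$ with $\norm{u}_\infty\le1$ and $\ip{f}{Fu}=\ip{f}{v}$.

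All three of their assumptions thus hold, with conditioning constant $U=1$ and $\OO(H^2)$ features. By Theorem~\ref{thm:value}, accuracy $1/(40H)$ in average reward still requires $\exp\bigl(c_0\sqrt{H/\log H}\bigr)$ local queries.

\end{document}
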